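# A Short Proof for Simultaneous Inference with High Dimensional Mixed Roots

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mei (2024, Theorem 2) states that the IVX-desparsified-maximum (XDM) test has correct asymptotic size in predictive regressions with stationary and local-to-unity regressors, even when the tested coefficients outnumber the observations. We give a short, self-contained proof under the same assumptions, sparsity rate and tuning parameters. The restricted eigenvalue follows from counting large increments, the cross moments of persistent series from a deterministic bisection, and the Gaussian approximation from Lindeberg's replacement of long blocks. No Brownian coupling or random matrix theory is used. Four standard probability inequalities are the only results quoted.

Key words: IVX, LASSO, Local-to-Unity, Maximum Test, Restricted Eigenvalue

JEL code: C12, C22, C55

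> "... we must simultaneously combat two evils: the Stambaugh bias due to persistent regressors and the shrinkage bias caused by the LASSO penalty."
>
> — Gao, Lee, Mei and Shi (2026)

## 1 Introduction

Macroeconomic databases offer many predictors, some stationary and others close to a unit root. To ask whether a large group of them has predictive content is to test

$$\mathbb H_0:\ \beta_j^*=\beta_{0,j}\ \text{ for all } j\in\mathcal I\qquad\text{in}\qquad y_t=x_{t-1}^\top\beta^*+u_t,\quad t=1,\dots,n,\tag{1}$$

where both $|\mathcal I|$ and the dimension $p$ of $x_t$ may exceed $n$. Mei (2024) proposed the XDM test for this problem. The main theorem of that paper, Theorem 2, says that the bootstrap consistently estimates the null distribution of the statistic.

The original proof, the only one we know, goes through twenty appendix propositions and lemmas. It also imports arguments from Mei and Shi (2024, MS hereafter) and Gao et al. (2026, GLMS hereafter). We replace each of its three difficult parts by an elementary argument.

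The first part is the *restricted eigenvalue* (RE) of the persistent regressors. The original route diagonalizes the partial sum operator, applies Wishart tail bounds under normality, and removes normality by strong approximation. We bound a sample variance below by squared long increments, and count how often those increments exceed each dyadic threshold. Only their second moments and a uniform bound enter, so there is no separate Gaussian case.

The second part is the *deviation bound* (DB) for the auxiliary regressions. We derive it from one bound on sums of innovations over intervals. Repeatedly halving the sample turns that bound into an estimate for every cross moment needed with a local unit root.

The third part is the *Gaussian approximation*. The original proof embeds each coordinate of the score in a Brownian motion and computes the limiting Gram matrix of the instruments. We approximate the scores by a stationary array with finite memory. Its covariance accumulates linearly in time, so long blocks can be exchanged directly for independent Gaussian vectors. The covariance never has to be computed.

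**Literature review.** The estimators come from MS and GLMS, who build on IVX (Phillips and Magdalinos, 2009) and the desparsified LASSO (Zhang and Zhang, 2014). The maximum test extends Zhang and Cheng (2017). We keep their division of the statistic into a score and a shrinkage bias, the usual IVX decompositions, and the LASSO argument of Bickel et al. (2009). RE bounds for integrated regressors were developed by Wijler (2022), MS and GLMS. The route through the Gaussian case is still used in Chen et al. (2026).

Our tools have their own precedents. Lemma A.3 combines Maurey's sampling method (Pisier, 1981) with the threshold argument of Schapire et al. (1998). It is a one-sided version, for adapted rows, of bounds known for independent bounded rows (Rudelson and Zhou, 2013; Haviv and Regev, 2017). Simchowitz et al. (2018) bound Gram matrices of autoregressions below by conditioning on past blocks. Lemma A.2 is the argument of Young (1936) at the critical Hölder exponent. Lemma A.4 is Lindeberg's method with the smooth maximum used by Chernozhukov et al. (2013). Belloni and Oliveira (2018) apply that method to martingales under a semidefinite bound on the quadratic variation. Su and Sun (2026) obtain sharp results under entrywise control by a much longer argument. We need neither theorem.

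**Layout.** Section 2 treats the LASSO estimator, Section 3 states the theorem, and Section 4 concludes. All proofs are in the Appendix.

**Notations.** Put $L=\log n$. The letters $c,C$ denote positive constants that depend only on those in the assumptions and tuning parameters, and may change between occurrences. Thus $L^C$ is a fixed power of $\log n$. For series indexed by $t=0,\dots,n-1$, let $\langle f,f'\rangle=n^{-1}\sum_t f_tf'_t$, $\|f\|_n^2=\langle f,f\rangle$ and $\mathrm{sd}(f)=\|f-\bar f\|_n$. In these expressions $u$ and $y$ stand for $(u_{t+1})$ and $(y_{t+1})$. The norm $\|\cdot\|_\infty$ is the largest absolute entry. We abbreviate "with probability approaching one" as w.p.a.1.

## 2 Standardized LASSO under Mixed Roots

### 2.1 Model and Estimator

The regressors follow

$$x_{j,t}=\rho_jx_{j,t-1}+e_{j,t},\qquad e_t=\Phi\varepsilon_t,\qquad \|x_{t=0}\|_\infty=O_p(1),$$

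with centered innovations $\varepsilon_t$ and a deterministic $p\times p$ matrix $\Phi$. The indices are divided into a stationary group $\mathcal G^{(0)}$ and a local unit root group $\mathcal G^{(1)}$.

Let $X$ have columns $x_j=(x_{j,t})_{t=0}^{n-1}$. Put $\hat\sigma_j=\mathrm{sd}(x_j)$, $D=\mathrm{diag}(\hat\sigma_j)$ and $\tilde X=XD^{-1}$, with columns $\tilde x_j$. The standardized LASSO is

$$\hat\beta\in\arg\min_\beta\ \|y-X\beta\|_n^2+\lambda\|D\beta\|_1 .$$

### 2.2 Assumptions

Let $\mathcal F_t$ be generated by $(u_i,\varepsilon_i)_{i\le t}$, and let $\theta\in(0,1)$ be the IVX exponent of Section 3. Define

$$\delta=\theta\wedge(1-\theta),\qquad q=n^{-\delta/2}\ \ge\ n^{-1/4}.$$

The following conditions are implied by Assumptions 1–3, 4′ and 5 of Mei (2024).

**Assumption 1.** *The processes $u_t$ and $\varepsilon_t$ are strictly stationary, with $\mathbb E(u_t|\mathcal F_{t-1})=0$ and $\mathbb E(u_t^2|\mathcal F_{t-1})=\sigma_u^2>0$. For all $j$ and $a>0$, $\Pr(|u_t|>a)+\Pr(|\varepsilon_{j,t}|>a)\le Ce^{-ca}$. The processes $(\varepsilon_{j,t})_t$ and $(\varepsilon_{k,t})_t$ are independent when $j\ne k$.*

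**Assumption 2.** *The strong mixing coefficients of $(u_t,\varepsilon_t)$ satisfy $\alpha(d)\le C\exp(-cd^r)$ for some $r>0$. Every $\varepsilon_{j,t}$ has long-run variance at least $c$.*

**Assumption 3.** *$\lambda_{\min}(\Phi\Phi^\top)\ge c$ and $\max_j\sum_k|\Phi_{jk}|\le C$.*

**Assumption 4.** *For some $\nu>0$ and $\xi\in(0,\delta/4)$, we have $2\le p=O(n^\nu)$ and $\|\beta^*\|_0\le s:=Cn^{\delta/4-\xi}$.*

**Assumption 5.** *For a constant $\bar\rho<1$, $|\rho_j|\le\bar\rho$ on $\mathcal G^{(0)}$. On $\mathcal G^{(1)}$, $|\rho_j-1|\le C/n$.*

### 2.3 Consistency

Assumptions 1–5 are in force from now on.

#### 2.3.1 Restricted Eigenvalue

**Proposition 1.** *The following hold w.p.a.1.*

*(a) $\hat\sigma_j\ge c$ on $\mathcal G^{(0)}$, $\hat\sigma_j\ge c\sqrt n/L$ on $\mathcal G^{(1)}$, and $\max_j\|\tilde x_j\|_n\le CL^{3/2}$.*

*(b) For all $b\in\mathbb R^p$,*

$$\|\tilde Xb\|_n^2\ \ge\ cL^{-2}\sqrt q\,\|b\|_2^2-CL^6q\,\|b\|_1^2.\tag{2}$$

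#### 2.3.2 Deviation Bound

**Proposition 2.** *W.p.a.1, $\max_j|\langle\tilde x_j,u\rangle|\le CL^2/\sqrt n$.*

#### 2.3.3 Error Bound

One deterministic statement covers both the main and the auxiliary regressions.

**Lemma 1.** *Suppose that (2) holds and $n$ is large. Let $b^*$ be supported in $\mathcal A\subset\{1,\dots,p\}$ with $\|b^*\|_0\le s$. For a series $f$ and $\lambda'>0$, let $\hat b$ minimize $\|\tilde Xb^*+f-\tilde Xb\|_n^2+\lambda'\|b\|_1$ over vectors supported in $\mathcal A$. Put $\Lambda=\max_{k\in\mathcal A}|\langle\tilde x_k,f\rangle|$. If $\Lambda\le\lambda'/4$ or $p\le s$, then*

$$\|\hat b-b^*\|_1\le n^{-\xi/2}q^{-1}(2\Lambda+\lambda').$$

## 3 Simultaneous Inference

### 3.1 The XDM Test

Fix $c_z<0$, and put $H=n^\theta/|c_z|$ and $\rho_z=1-1/H$. The instrument is

$$z_{j,t}=\rho_zz_{j,t-1}+x_{j,t}-x_{j,t-1},\qquad z_{j,0}=0.$$

With $\hat\tau_j=\mathrm{sd}(z_j)$, the auxiliary regression and its residual are

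$$\hat\varphi_j\in\arg\min_{\varphi:\ \varphi_j=0}\ \|z_j/\hat\tau_j-X\varphi\|_n^2+\mu_j\|D\varphi\|_1,\qquad \hat r_j=z_j/\hat\tau_j-X\hat\varphi_j.\tag{3}$$

Let $\hat u=y-X\hat\beta$ and $\hat\sigma_u=\|\hat u\|_n$. The desparsified estimator is $\hat\beta_j+\langle\hat r_j,\hat u\rangle/\langle\hat r_j,x_j\rangle$, and its standard error is $\hat\sigma_u\|\hat r_j\|_n/(\sqrt n\,|\langle\hat r_j,x_j\rangle|)$. Up to the signs of the $\langle\hat r_j,x_j\rangle$, the t-statistics and their estimated correlations are therefore

$$\mathrm t_j=\frac{\sqrt n\,\{(\hat\beta_j-\beta_{0,j})\langle\hat r_j,x_j\rangle+\langle\hat r_j,\hat u\rangle\}}{\hat\sigma_u\|\hat r_j\|_n},\qquad \hat V_{jk}=\frac{\langle\hat r_j,\hat r_k\rangle}{\|\hat r_j\|_n\|\hat r_k\|_n},\qquad j,k\in\mathcal I.$$

The test statistic is $\mathrm{XDM}=\max_{j\in\mathcal I}|\mathrm t_j|$. Let $\hat F$ be the distribution function of $\|\eta\|_\infty$ given the data, where $\eta\sim\mathcal N(0,\hat V)$. The critical value is $\mathrm{cv}(\alpha)=\inf\{x:\hat F(x)\ge1-\alpha\}$. The omitted signs affect neither XDM nor $\hat F$.

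### 3.2 Theoretical Justification

Let $\Sigma$ be the covariance matrix of the stationary solutions $(\sum_{i\ge0}\rho_j^ie_{j,t-i})_{j\in\mathcal G^{(0)}}$. For $j\in\mathcal G^{(0)}$, define $\varphi_j^*\in\mathbb R^p$ to equal $\Sigma_{-j,-j}^{-1}\Sigma_{-j,j}$ on $\mathcal G^{(0)}\setminus\{j\}$ and zero elsewhere. For $j\in\mathcal G^{(1)}$, put $\varphi_j^*=0$. The last condition is Assumption 6 of Mei (2024).

**Assumption 6.** *$\|\varphi_j^*\|_0\le s$ and $\|\varphi_j^*\|_1\le C$ for all $j\in\mathcal I$.*

**Theorem 1** (Mei, 2024, Theorem 2). *Suppose Assumptions 1–6 hold. Let*

$$\lambda=\frac{C_{\mathrm m}(\log p)^{\frac52+\frac1{2r}}}{\sqrt n},\qquad \mu_j=\frac{C_j(\log p)^{\frac72+\frac1{2r}}}{\sqrt{n^{\theta\wedge(1-\theta)}}},$$

*where $C_{\mathrm m}$ and the $C_j$ lie in any fixed compact subset of $(0,\infty)$. Under $\mathbb H_0$,*

$$\sup_{x\in\mathbb R}|\Pr(\mathrm{XDM}<x)-\hat F(x)|=o_p(1),$$

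*and $\Pr(\mathrm{XDM}>\mathrm{cv}(\alpha))\to\alpha$ for every $\alpha\in(0,1)$.*

*Remark 1.* The original proofs take $x_{t=0}=0$, require $p$ to exceed a power of $n$, and choose the tuning constants large. We need none of these restrictions.

The proof compares the data with a stationary array. Put $M=\lceil2HL\rceil$ and

$$\zeta_{j,t}=\frac1{a_j}\sum_{i=0}^{M-1}\varrho_j^ie_{j,t-i},\qquad (\varrho_j,a_j)=\begin{cases}(\rho_j,1),&j\in\mathcal G^{(0)},\\(\rho_z,\sqrt H),&j\in\mathcal G^{(1)}.\end{cases}\tag{4}$$

The error of the auxiliary regression and its stationary proxy are

$$r_j^*=z_j/a_j-X\varphi_j^*,\qquad \psi_{j,t}=\zeta_{j,t}-\zeta_t^\top\varphi_j^*.$$

**Proposition 3.** *Under Assumptions 1–6, $\max_{j\in\mathcal I}\max_{k\ne j}|\langle\tilde x_k,r_j^*\rangle|\le CL^3q$ w.p.a.1.*

For $j,k\in\mathcal I$ define

$$\Pi_{jk}=\mathbb E(\psi_{j,t}\psi_{k,t}),\qquad V_{jk}=\frac{\Pi_{jk}}{\sqrt{\Pi_{jj}\Pi_{kk}}},\qquad T_j=\frac{\sqrt n\,\langle\psi_j,u\rangle}{\sigma_u\sqrt{\Pi_{jj}}}.$$

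**Proposition 4.** *Under the conditions of Theorem 1, w.p.a.1,*

$$\max_{j\in\mathcal I}|\mathrm t_j-T_j|+\|\hat V-V\|_\infty\le L^Cn^{-\xi/2}.$$

Theorem 1 then follows by comparing both the martingale $T$ and the bootstrap vector $\eta$ with $\mathcal N(0,V)$.

## 4 Conclusion

The size of the XDM test can be justified by working with the observed paths and their long increments. Assumption 4 leaves a polynomial margin $n^\xi$, so the RE bound and the Gaussian approximation can afford to lose logarithmic factors. Only the two deviation bounds need their powers of $\log n$ tracked, because the prescribed penalties must dominate them. We have not revisited the separate results of Mei (2024) on exact LASSO rates and on power.

# Appendix

## A Proofs

We quote four inequalities.

* **Davydov** (Hall and Heyde, 1980, Corollary A.2). If $Y$ and $Z$ are measurable for σ-fields with strong mixing coefficient $\alpha$, then $|\mathrm{Cov}(Y,Z)|\le8\alpha^{1/2}(\mathbb EY^4\,\mathbb EZ^4)^{1/4}$.
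* **Hoeffding** (1963). An average of $m$ i.i.d. variables in $[-1,1]$ deviates from its mean by more than $\kappa$ with probability at most $2e^{-m\kappa^2/2}$.
* **Bercu and Touati** (2008, Theorem 2.1). For square integrable martingale differences $U_i$ and $x,y>0$,
$$\Pr\Big(\big|\textstyle\sum_iU_i\big|\ge x,\ \sum_i(U_i^2+\mathbb E_{i-1}U_i^2)\le y\Big)\le2e^{-x^2/(2y)}.$$
* **Nazarov** (Chernozhukov et al., 2017, Lemma A.1). If $G$ is a centered Gaussian vector in $\mathbb R^d$ with unit variances, then $\Pr(x<\|G\|_\infty\le x+\kappa)\le C\kappa\sqrt{\log(2d)}$ for all $x\in\mathbb R$ and $\kappa>0$.

Throughout, $n$ is large. Changing the initial value on an event of vanishing probability, we assume $\|x_{t=0}\|_\infty\le L$. Put

$$g=\lceil L^{2/r}\rceil,\qquad P=g^2L^3,\qquad w(\ell)=\sqrt{\ell L}+P.$$

Note that $P\le L^C$, $H^{-1/2}+\sqrt{H/n}\le Cq$, and $\bar\rho^M\le\rho_z^M\le n^{-2}$.

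For a deterministic $A>0$, write $Y\preccurlyeq A$ if for every $K$ there is $C_K$ such that $\Pr(|Y|>C_KA)\le n^{-K}$, uniformly in all indices. Such bounds can be added, multiplied, and imposed simultaneously over polynomially many indices. Assumptions 1 and 3 give $u_t\preccurlyeq L$ and $e_{j,t}\preccurlyeq L$.

Every variable whose expectation we take has, for each fixed order, a moment bounded by a power of $n$. This follows from the exponential tails. For such variables we use three facts.

**(F1)** If $Y\preccurlyeq A$ and $A\ge n^{-C}$, then $\mathbb E|Y|^k\le C_kA^k$. To see this, apply Cauchy–Schwarz on the exceptional event.

**(F2)** If $Y$ depends only on innovations dated $t+g$ or later, then $\mathbb E(Y|\mathcal F_t)-\mathbb EY\preccurlyeq1/n$. Indeed, the absolute mean of this difference is the covariance of $Y$ with the sign of the difference. Davydov's inequality bounds it by $n^Ce^{-cL^2}$, and Markov's inequality applies.

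**(F3)** If $f_t$ is $\mathcal F_t$-measurable and $\sum_{t\in J}f_t^2(u_{t+1}^2+\sigma_u^2)\preccurlyeq y$, then $\sum_{t\in J}f_tu_{t+1}\preccurlyeq\sqrt{yL}$. This is the Bercu–Touati inequality.

Davydov's inequality also gives $\sum_d(1+|d|)\,|\mathrm{Cov}(e_{j,0},e_{k,d})|\le C$, and likewise for $\varepsilon$. The lemmas of Section A.3 use nothing from Sections A.1 and A.2.

### A.1 Proofs for Section 2

#### A.1.1 Preparatory Propositions

**Proposition A.1.**

*(a) For $0\le t\le n$, $x_{j,t}\preccurlyeq L$ on $\mathcal G^{(0)}$ and $x_{j,t}\preccurlyeq\sqrt{nL}$ on $\mathcal G^{(1)}$. For all $j$, $z_{j,t}/a_j\preccurlyeq L$ and $\zeta_{j,t}\preccurlyeq L$.*

*(b) $\|z_j/a_j-\zeta_j\|_n\preccurlyeq L^{3/2}q$ for all $j$, and $\|x_j-\zeta_j\|_n\preccurlyeq L^{3/2}q$ for $j\in\mathcal G^{(0)}$.*

*(c) Let $k\in\mathcal G^{(1)}$. Then $\langle x_j,x_k\rangle\preccurlyeq P^2L$ for $j\in\mathcal G^{(0)}$, and $\langle z_j,x_k\rangle\preccurlyeq HL^2$ for $j\in\mathcal G^{(1)}$.*

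*Proof.* Call a series *tame* if its sums over intervals of length $\ell$ are $\preccurlyeq w(\ell)$. By Lemma A.1(b), $e_j$ is tame. For any series $f$, with $S_i=f_t+\dots+f_{t-i+1}$, summation by parts gives

$$\sum_{i=0}^{m-1}\rho^if_{t-i}=\rho^{m-1}S_m+(1-\rho)\sum_{i=1}^{m-1}\rho^{i-1}S_i.\tag{A.1}$$

When $\rho=\rho_z$, the weights on the right form a probability distribution on $\{1,\dots,m\}$ with mean at most $H$. Since $w$ is concave and increasing, every tame $f$ satisfies

$$\sum_{i=0}^{m-1}\rho_z^if_{t-i}\preccurlyeq w(H)\le C\sqrt{HL}.\tag{A.2}$$

**Part (a).** Let $j\in\mathcal G^{(0)}$. Geometric summation gives $x_{j,t},\zeta_{j,t}\preccurlyeq L$. The identity

$$(1-\rho_j)\sum_{t=t_1}^{t_2}x_{j,t}=\sum_{t=t_1+1}^{t_2}e_{j,t}+x_{j,t_1}-\rho_jx_{j,t_2}$$

shows that $x_j$ is tame. The recursion for the instrument gives

$$z_{j,t}=x_{j,t}-\rho_z^tx_{j,0}-H^{-1}\sum_{i=0}^{t-1}\rho_z^ix_{j,t-1-i}.\tag{A.3}$$

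The last term is $\preccurlyeq\sqrt{L/H}$ by (A.2), so $z_{j,t}\preccurlyeq L$.

Let $j\in\mathcal G^{(1)}$. For $\rho=\rho_j$ and $m\le n$, the weights in (A.1) have bounded absolute sum. Hence $x_{j,t}\preccurlyeq\sqrt{nL}$. The differences $x_{j,t}-x_{j,t-1}=e_{j,t}+(\rho_j-1)x_{j,t-1}$ are then tame, because $\ell\sqrt{L/n}\le\sqrt{\ell L}$. Now (A.2) gives $z_{j,t}\preccurlyeq\sqrt{HL}$ and $\zeta_{j,t}\preccurlyeq\sqrt L$.

**Part (b).** For $j\in\mathcal G^{(1)}$,

$$z_{j,t}=\sum_{i=0}^{t-1}\rho_z^ie_{j,t-i}+(\rho_j-1)\sum_{i=0}^{t-1}\rho_z^ix_{j,t-1-i},\tag{A.4}$$

and the last term is $\preccurlyeq H\sqrt{L/n}$. When $t\ge M$, the terms carrying a power $\varrho_j^i$ or $\rho_z^i$ with $i\ge M$ on an innovation or initial value total $\preccurlyeq L/n$. By (A.3) and (A.4), both differences in (b) are thus $\preccurlyeq\sqrt L\,q$ at these dates. At the first $M$ dates they are $\preccurlyeq L$. These dates add at most $L\sqrt{M/n}\le CL^{3/2}q$ to the bound on the norm.

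**Part (c).** Apply Lemma A.2, noting that increments of $x_k$ over at most $\ell$ dates are $\preccurlyeq w(\ell)$. For $j\in\mathcal G^{(0)}$, the series $x_j$ is tame and $w(\ell)^2\le4P^2\ell$. So the lemma applies with $B\preccurlyeq P^2$.

For $j\in\mathcal G^{(1)}$, consider a sum of $z_j$ over at most $\ell$ consecutive dates. If $\ell\le H$, it is $\preccurlyeq\ell\sqrt{HL}$, while $w(\ell)\le C\sqrt{HL}$. If $\ell>H$, use

$$\sum_{t=t_1}^{t_2-1}z_{j,t}=H\{(x_{j,t_2}-x_{j,t_1})-(z_{j,t_2}-z_{j,t_1})\}\preccurlyeq H\sqrt{\ell L},$$

while $w(\ell)\le C\sqrt{\ell L}$. In both cases the product is $\preccurlyeq HL\ell$, so the lemma applies with $B\preccurlyeq HL$. □

Write $\Gamma=\mathbb E(\zeta_t\zeta_t^\top)$.

**Proposition A.2.**

*(a) $\lambda_{\min}(\Gamma)\ge c$. The same holds for the covariance matrix of $h^{-1/2}\sum_{i=0}^{h-1}e_{t-i}$, uniformly in $h\ge\sqrt n$.*

*(b) Let $Y_t$ be $\zeta_{j,t}$, $\zeta_{j,t}\zeta_{k,t}$ or $u_{t+1}^2$. For every interval $J\subset\{0,\dots,n-1\}$,*

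$$n^{-1}\sum_{t\in J}(Y_t-\mathbb EY_t)\preccurlyeq L^3q.$$

*In consequence, w.p.a.1, $\hat\sigma_j\ge c$ on $\mathcal G^{(0)}$ and $c\le\hat\tau_j/a_j\le CL$ for all $j$.*

*(c) $\langle x_j,u\rangle\preccurlyeq L^{3/2}/\sqrt n$ on $\mathcal G^{(0)}$, and $\langle x_j,u\rangle\preccurlyeq L$ on $\mathcal G^{(1)}$. If $f$ is either difference in Proposition A.1(b), then $\sqrt n\,\langle f,u\rangle\preccurlyeq L^3q$.*

*Proof.* **Part (a).** The spectral densities of the $\varepsilon_k$ are uniformly Lipschitz and bounded below at zero. These processes are uncorrelated, so by Assumption 3 the spectral density matrix of $e_t$ is at least $cI$ on a fixed band $|\omega|\le\omega_0\le\pi$. Consequently

$$v^\top\Gamma v\ge c\sum_j\frac{v_j^2}{a_j^2}\int_{-\omega_0}^{\omega_0}|A_j(\omega)|^2\,d\omega,\qquad A_j(\omega)=\frac{1-\varrho_j^Me^{\mathrm iM\omega}}{1-\varrho_je^{\mathrm i\omega}}.$$

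On $\mathcal G^{(0)}$, $|A_j|\ge(1-\bar\rho)/2$. On $\mathcal G^{(1)}$, $|A_j|\le C$ outside the band, whereas $\int_{-\pi}^\pi|A_j|^2=2\pi\sum_{i<M}\varrho_j^{2i}\ge a_j^2\to\infty$. In both cases the integral over the band is at least $ca_j^2$. The second claim follows from the same computation with $(\varrho_j,a_j,M)$ replaced by $(1,\sqrt h,h)$.

**Part (b).** Each $Y_t$ is $\preccurlyeq L^2$ and depends on at most $M$ consecutive dates. Split $J$ into residue classes modulo $2M$. A class has at most $n/M$ terms, with gaps of at least $M\ge g$. By Lemma A.1(a), its centered sum is $\preccurlyeq L^{5/2}\sqrt{n/M}$. Adding the classes gives $L^{5/2}\sqrt{nM}\le CnL^3q$.

Hence $\mathrm{sd}(\zeta_j)^2=\Gamma_{jj}+o_p(1)$ uniformly in $j$. Since $\mathrm{sd}$ is a seminorm dominated by $\|\cdot\|_n$, the remaining claims follow from part (a) and Proposition A.1(a,b).

**Part (c).** For fixed innovations, each inner product is affine in $x_{j,0}\in[-L,L]$, so its absolute value is largest at an endpoint. We may therefore take $x_{j,0}=\pm L$, which makes the series adapted, and apply (F3). For $x_j$, use Proposition A.1(a) and $\|u\|_n\preccurlyeq1$, which give $y=nL^2$ on $\mathcal G^{(0)}$ and $y=n^2L$ on $\mathcal G^{(1)}$. For $f$, use Proposition A.1(b) and $u_t\preccurlyeq L$, which give $y=nL^5q^2$. □

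#### A.1.2 Proofs of the Main Results

*Proof of Proposition 1.* We first work with the coordinates in $\mathcal G^{(1)}$ alone. Fix an integer $h\in[\sqrt n,n/4]$. For $h\le t<n$, write

$$x_t-x_{t-h}=\sqrt h\,Y_t+R_t,\qquad Y_t=h^{-1/2}\sum_{i=0}^{h-1}e_{t-i}.$$

Lemma A.1(b) gives $\|Y_t\|_\infty\preccurlyeq\sqrt L$, and Proposition A.1(a) gives $\|R_t\|_\infty\preccurlyeq h\sqrt{L/n}$.

Let $\bar Y_t=Y_t\mathbf 1\{\|Y_t\|_\infty\le C_0\sqrt L\}$. Choose $C_0$ so large that $\bar Y_t=Y_t$ for all $t$ w.p.a.1, and that truncation changes each second moment by at most $1/n$. By Proposition A.2(a) and (F2) applied entrywise, w.p.a.1,

$$\mathbb E[(v^\top\bar Y_t)^2|\mathcal F_{t-2h}]\ge c\|v\|_2^2-C\|v\|_1^2/n\qquad\text{for all }v\text{ and }t.$$

Apply Lemma A.3 to $\bar Y_t/(C_0\sqrt L)$ along each residue class modulo $2h$, and add the $2h$ inequalities. W.p.a.1, for all $v$,

$$\sum_t(v^\top Y_t)^2\ge cn\|v\|_2^2-ChL^4\|v\|_1^2,$$

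with $L^2$ in place of $L^4$ for coordinate vectors. Every series satisfies $\sum_t(f_t-f_{t-h})^2\le4n\,\mathrm{sd}(f)^2$. Using $(a+b)^2\ge a^2/2-b^2$ to remove $R_t$, we obtain

$$\frac{\mathrm{sd}(Xv)^2}{n}\ge c\,\frac hn\|v\|_2^2-C\Big(\frac hn\Big)^2L^4\|v\|_1^2\tag{A.5}$$

for $v$ supported in $\mathcal G^{(1)}$, again with $L^2$ for coordinate vectors. The constants do not depend on $h$.

**Part (a).** Take $h=\lfloor c'n/L^2\rfloor$ with $c'$ small. Then (A.5) gives $\hat\sigma_j^2\ge cn/L^2$ on $\mathcal G^{(1)}$. The other claims follow from Propositions A.2(b) and A.1(a).

**Part (b).** Let $d_j=1$ on $\mathcal G^{(0)}$ and $d_j=\sqrt n$ on $\mathcal G^{(1)}$. The Gram matrix of the series $x_j/d_j$ has three kinds of blocks.

* The persistent block is bounded below by (A.5) with $h=\lfloor n\sqrt q\rfloor$.
* The stationary block is entrywise within $CL^3q$ of the corresponding block of $\Gamma$, by Propositions A.1(a,b) and A.2(b).
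* The cross entries are at most $CP^2L/\sqrt n\le q$ in absolute value, by Proposition A.1(c).

Therefore, w.p.a.1, for all $v\in\mathbb R^p$,

$$\Big\|\sum_jv_jx_j/d_j\Big\|_n^2\ge c\sqrt q\,\|v\|_2^2-CL^4q\|v\|_1^2.$$

Set $v_j=d_jb_j/\hat\sigma_j$ and use $c/L\le d_j/\hat\sigma_j\le CL$ to obtain (2). □

*Proof of Proposition 2.* Divide the bounds in Proposition A.2(c) by those in Proposition 1(a). □

*Proof of Lemma 1.* Let $\Delta=\hat b-b^*$, and let $S$ be the support of $b^*$. Comparing the objective at $\hat b$ and $b^*$ gives

$$\|\tilde X\Delta\|_n^2\le2\Lambda\|\Delta\|_1+\lambda'(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1)\le(2\Lambda+\lambda')\|\Delta\|_1.$$

If $\Lambda\le\lambda'/4$, the first inequality forces $\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1$, and so $\|\Delta\|_1^2\le16s\|\Delta\|_2^2$. This last bound is automatic if $p\le s$. Since $s=Cn^{-\xi}q^{-1/2}$, (2) yields

$$\|\tilde X\Delta\|_n^2\ge(cL^{-2}n^\xi-CL^6)\,q\|\Delta\|_1^2\ge n^{\xi/2}q\|\Delta\|_1^2.$$

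Combining the two displays proves the lemma. □

### A.2 Proofs for Section 3

#### A.2.1 Auxiliary Regression and Bias Correction

For $j\in\mathcal I$, the coefficient vector of $\psi_{j,t}$ in terms of $\zeta_t$ has bounded $\ell_1$-norm and $j$th entry one. Moreover, $\varphi_j^*$ is supported in $\mathcal G^{(0)}$. Propositions A.1 and A.2 thus give

$$\psi_{j,t}\preccurlyeq L,\qquad\Pi_{jj}\ge c,\qquad\|r_j^*-\psi_j\|_n\preccurlyeq L^{3/2}q,\qquad\sqrt n\,\langle r_j^*-\psi_j,u\rangle\preccurlyeq L^3q.\tag{A.6}$$

For every interval $J\subset\{0,\dots,n-1\}$, Proposition A.2(b) and (F3) give

$$n^{-1}\sum_{t\in J}(\psi_{j,t}\psi_{k,t}-\Pi_{jk})\preccurlyeq L^3q,\qquad\sum_{t\in J}\psi_{j,t}u_{t+1}\preccurlyeq L^{5/2}\sqrt{|J|}.\tag{A.7}$$

*Proof of Proposition 3.* We use Proposition 1(a) to divide by $\hat\sigma_k$.

**Case I: $k\in\mathcal G^{(0)}$.** By (A.6) and Propositions A.1(a,b) and A.2(b),

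$$\langle x_k,r_j^*\rangle-\mathbb E(\zeta_{k,t}\psi_{j,t})\preccurlyeq L^3q.$$

If $j\in\mathcal G^{(0)}$, the expectation would vanish for $M=\infty$, by the definition of $\varphi_j^*$ and $k\ne j$. Truncation changes it by $O(\bar\rho^M)=O(n^{-2})$. If $j\in\mathcal G^{(1)}$, its absolute value is

$$|\Gamma_{jk}|\le H^{-1/2}\sum_{i\ge0}\bar\rho^{\,i}\sum_d|\mathrm{Cov}(e_{j,0},e_{k,d})|\le Cq.$$

**Case II: $k,j\in\mathcal G^{(1)}$.** Here $r_j^*=z_j/\sqrt H$. Proposition A.1(c) gives $|\langle\tilde x_k,r_j^*\rangle|\le CL^3\sqrt{H/n}\le CL^3q$.

**Case III: $k\in\mathcal G^{(1)}$ and $j\in\mathcal G^{(0)}$.** Write $r_j^*=(z_j-x_j)+(x_j-X\varphi_j^*)$. Proposition A.1(b,c) gives

$$|\langle\tilde x_k,r_j^*\rangle|\le\|\tilde x_k\|_n\|z_j-x_j\|_n+CP^2L^2/\sqrt n\le CL^3q.\qquad\square$$

*Proof of Proposition 4.* All bounds hold w.p.a.1, uniformly over $\mathcal I$. Put $\check r_j=\hat\tau_j\hat r_j/a_j$. Rescaling (3) shows that $\check r_j$ is the LASSO residual of $z_j/a_j=X\varphi_j^*+r_j^*$ on $(\tilde x_k)_{k\ne j}$, with penalty $\mu_j'=\mu_j\hat\tau_j/a_j\in[c\mu_j,CL\mu_j]$. Its first order conditions give

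$$\max_{k\ne j}|\langle\tilde x_k,\check r_j\rangle|\le\mu_j'/2\le L^Cq.\tag{A.8}$$

If $p>s$, then $\log p\ge cL$. In that case $\lambda$ and $\mu_j'$ exceed the bounds of Propositions 2 and 3 by a diverging factor. So Lemma 1 applies to all the regressions, whether or not $p\le s$. With $\Delta=D(\hat\beta-\beta^*)$, it gives

$$\|\Delta\|_1\le\frac{L^Cn^{-\xi/2}}{q\sqrt n},\qquad\check r_j=r_j^*-\tilde X\Delta^{[j]}\quad\text{with}\quad\|\Delta^{[j]}\|_1\le L^Cn^{-\xi/2}.\tag{A.9}$$

Under $\mathbb H_0$,

$$\hat\sigma_u\|\check r_j\|_n\,\mathrm t_j=\sqrt n\,\langle\psi_j,u\rangle+\sqrt n\,\langle\check r_j-\psi_j,u\rangle-\sqrt n\sum_{k\ne j}\langle\tilde x_k,\check r_j\rangle\Delta_k.$$

Call a quantity *negligible* if its absolute value is at most $L^Cn^{-\xi/2}$. In particular $q\le n^{-2\xi}$ is negligible. The second term on the right is negligible by (A.6), (A.9) and Proposition 2. The third is negligible by (A.8) and (A.9). The first is at most $CL^{5/2}$ in absolute value by (A.7).

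Since $\max_k\|\tilde x_k\|_n\le CL^{3/2}$, both $\|\check r_j-\psi_j\|_n$ and $\|\hat u-u\|_n$ are negligible. By (A.7) and Proposition A.2(b), so are $\langle\check r_j,\check r_k\rangle-\Pi_{jk}$ and $\hat\sigma_u-\sigma_u$. The proposition follows because $\Pi_{jj}\ge c$, $\sigma_u>0$, and $\hat V$ is unchanged when $\check r$ replaces $\hat r$. □

#### A.2.2 Proof of the Main Theorem

*Proof of Theorem 1.* Let $F$ be the distribution function of $\|G\|_\infty$ for $G\sim\mathcal N(0,V)$. It is continuous by Nazarov's inequality.

**The statistic.** Divide $\{0,\dots,n-1\}$ into $K=\lceil q^{-1/2}\rceil$ consecutive intervals $J_i$ of length at most $2n/K$. Let $U_i$ be the part of the sum $T$ over $t\in J_i$, and let $V_i=|J_i|V/n$. Write $\mathbb E_{i-1}=\mathbb E(\cdot|\mathcal F_{\min J_i})$. By Assumption 1, the $U_i$ are martingale differences and

$$\mathbb E_{i-1}(U_iU_i^\top)_{jk}=\mathbb E_{i-1}\Big(\frac1n\sum_{t\in J_i}\frac{\psi_{j,t}\psi_{k,t}}{\sqrt{\Pi_{jj}\Pi_{kk}}}\Big).$$

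By Jensen's inequality, (A.7) and (F1), the error terms in Lemma A.4 satisfy

$$A_2\le CKL^3q\le CL^3/K,\qquad A_3\le CK\big(L^{5/2}/\sqrt K\big)^3=CL^{15/2}/\sqrt K.$$

Taking $\kappa=K^{-1/8}$ gives $\sup_x|\Pr(\|T\|_\infty\le x)-F(x)|\le L^CK^{-1/8}\to0$. Proposition 4 and Nazarov's inequality then yield

$$\sup_x|\Pr(\mathrm{XDM}\le x)-F(x)|\to0.\tag{A.10}$$

By continuity of $F$, the same holds with a strict inequality.

**The bootstrap.** Condition on the data. Apply Lemma A.4 to $K$ independent vectors $U_i\sim\mathcal N(0,\hat V/K)$ with $V_i=V/K$, where $K$ is now arbitrary. Then $A_2=\|\hat V-V\|_\infty$, and $A_3\to0$ as $K\to\infty$ with $n$ fixed. With $\kappa=n^{-\xi/6}$, Proposition 4 gives $\sup_x|\hat F(x)-F(x)|\le L^Cn^{-\xi/6}$ w.p.a.1. Together with (A.10), this proves the first assertion.

**The size.** As $\hat F$ is continuous, $\hat F(\mathrm{cv}(\alpha))=1-\alpha$. Hence $F(\mathrm{cv}(\alpha))\to1-\alpha$ in probability. By (A.10), $F(\mathrm{XDM})$ converges in law to the uniform distribution on $[0,1]$. Finally,

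$$\{F(\mathrm{XDM})>F(\mathrm{cv}(\alpha))\}\subset\{\mathrm{XDM}>\mathrm{cv}(\alpha)\}\subset\{F(\mathrm{XDM})\ge F(\mathrm{cv}(\alpha))\},$$

and both outer events have probability tending to $\alpha$. □

*Remark A.1.* We fit (3) on dates $0,\dots,n-1$, as do GLMS and the proofs in Mei (2024). Displays (22) and (23) of the latter use dates $1,\dots,n$, and the theorem holds for that version too. The series $\tilde x_k$, $z_j/a_j$ and $r_j^*$ are bounded by $L^C$ at all dates w.p.a.1, so the shift changes their sample moments by at most $L^C/n$. This preserves (2), Proposition 3 and the bounds on $\hat\tau_j$, and hence (A.9). Then $\check r_j$ is also bounded by $L^C$, and (A.8) is preserved.

### A.3 Technical Lemmas

**Lemma A.1.** *(a) Let $Y_1,\dots,Y_N$, $N\le3n$, be functions of the innovations on successive time intervals at distance at least $g$ from one another. If $\sum_iY_i^2\preccurlyeq y$ with $y\ge1$, then $\sum_i(Y_i-\mathbb EY_i)\preccurlyeq\sqrt{yL}$.*

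*(b) For every interval $J\subset[-n,n]$ of length $\ell$, $\sum_{t\in J}e_{j,t}\preccurlyeq w(\ell)$.*

*Proof.* **Part (a).** Let $\mathbb E_{i-1}$ condition on all innovations up to the end of the $(i-1)$th interval, with $\mathbb E_0=\mathbb E$. By (F2), $\mathbb E_{i-1}Y_i^k-\mathbb EY_i^k\preccurlyeq1/n$ for $k=1,2$. By (F1), $\sum_i\mathbb EY_i^2\le Cy$. The martingale differences $U_i=Y_i-\mathbb E_{i-1}Y_i$ therefore satisfy

$$\sum_i(U_i^2+\mathbb E_{i-1}U_i^2)\le\sum_i(2Y_i^2+3\mathbb E_{i-1}Y_i^2)\preccurlyeq y.$$

The Bercu–Touati inequality gives $\sum_iU_i\preccurlyeq\sqrt{yL}$, and changing the centering costs $\preccurlyeq1$.

**Part (b).** Cut $J$ into blocks of length $g$, the last possibly shorter, and treat odd and even blocks separately. The block sums satisfy $Y_i\preccurlyeq gL$, and $\sum_i\mathbb EY_i^2\le C\ell$ by summability of the covariances. Part (a) applied to the $Y_i^2$ gives

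$$\sum_iY_i^2\preccurlyeq\ell+(gL)^2\sqrt{\ell L}\le2\ell+g^4L^5.$$

Part (a) applied to the $Y_i$ now gives $\sum_iY_i\preccurlyeq\sqrt{\ell L}+g^2L^3$. □

**Lemma A.2.** *Suppose two real sequences satisfy $|(x_{t_2}-x_{t_1})\sum_{t=t_2}^{t_3-1}f_t|\le B(t_3-t_1)$ for all $0\le t_1<t_2<t_3\le n$. Then*

$$|\langle f,x\rangle|\le B\lceil\log_2n\rceil+|x_0|\max_t|f_t|.$$

*Proof.* Put $R(t_1,t_2)=\sum_{t=t_1}^{t_2-1}f_t(x_t-x_{t_1})$. Then $R(t,t+1)=0$ and

$$R(t_1,t_3)=R(t_1,t_2)+R(t_2,t_3)+(x_{t_2}-x_{t_1})\sum_{t=t_2}^{t_3-1}f_t.$$

Halve $[0,n)$ as evenly as possible, and repeat until all intervals have length one. This takes $\lceil\log_2n\rceil$ rounds, and in each round the last terms total at most $Bn$ in absolute value. Finally, $\langle f,x\rangle=R(0,n)/n+x_0\bar f$. □

**Lemma A.3.** *Let $W_1,\dots,W_N$, $N\le n$, be adapted random vectors in $[-1,1]^d$, $d\le p$. With probability at least $1-n^{-2}$, for all $v\in\mathbb R^d$,*

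$$\sum_i(v^\top W_i)^2\ge\frac1{96}\sum_i\mathbb E_{i-1}(v^\top W_i)^2-CL^3\|v\|_1^2,$$

*and for coordinate vectors $v$ the same holds with $L$ in place of $L^3$.*

*Proof.* Let $Z_i\in[0,1]$ be adapted. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_i(\frac12\mathbb E_{i-1}Z_i-Z_i)$ is a supermartingale. Hence

$$\Pr\Big(\sum_iZ_i<\frac12\sum_i\mathbb E_{i-1}Z_i-y\Big)\le e^{-y}.\tag{A.11}$$

Taking $Z_i=W_{ij}^2$ and $y=\log d+4L$ proves the claim for coordinate vectors, outside an event of probability $n^{-4}$.

For each level $\kappa\in\{1,2^{-1},\dots,2^{-\lceil\log_2n\rceil}\}$, put $m=\lceil4L/\kappa^2\rceil$. Let $\mathcal V_\kappa$ be the set of averages of $m$ signed coordinate vectors, so that $|\mathcal V_\kappa|\le(2d)^m$. Use (A.11) with $y=m\log(2d)+4L$ and a union bound. Outside an event of probability $n^{-4}$ per level,

$$\sum_i\mathbf 1\{|\tilde v^\top W_i|>2\kappa\}\ge\frac12\sum_i\Pr\nolimits_{i-1}(|\tilde v^\top W_i|>2\kappa)-\frac{CL^2}{\kappa^2}\quad\text{for all }\tilde v\in\mathcal V_\kappa.\tag{A.12}$$

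Fix an outcome at which (A.12) holds at every level, and let $\|v\|_1=1$. Draw $m$ coordinate vectors independently, choosing the $j$th with probability $|v_j|$ and giving it the sign of $v_j$. Their average $\tilde v$ lies in $\mathcal V_\kappa$ and has mean $v$. For every fixed $W\in[-1,1]^d$, Hoeffding's inequality gives $\Pr_{\tilde v}(|(\tilde v-v)^\top W|>\kappa)\le1/n$. Therefore

$$\mathbf 1\{|v^\top W|>3\kappa\}-\frac1n\le\Pr\nolimits_{\tilde v}(|\tilde v^\top W|>2\kappa)\le\mathbf 1\{|v^\top W|>\kappa\}+\frac1n.$$

Averaging (A.12) over $\tilde v$ yields

$$\sum_i\mathbf 1\{|v^\top W_i|>\kappa\}\ge\frac12\sum_i\Pr\nolimits_{i-1}(|v^\top W_i|>3\kappa)-\frac{CL^2}{\kappa^2}.$$

Multiply by $\kappa^2$ and sum over the $O(L)$ levels. For $a\in[0,1]$,

$$\sum_\kappa\kappa^2\mathbf 1\{a>\kappa\}\le\frac43a^2,\qquad\sum_\kappa\kappa^2\mathbf 1\{a>3\kappa\}\ge\frac{a^2}{36}-\frac1{n^2}.$$

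The second inequality holds because either $a\le3/n$ or some level lies in $[a/6,a/3)$. This proves the claim when $\|v\|_1=1$, and homogeneity gives the rest. □

**Lemma A.4.** *Let $U_1,\dots,U_K$ be martingale differences in $\mathbb R^d$, $d\le p$. Let $G_i\sim\mathcal N(0,V_i)$ be independent of one another and of the filtration, where the $V_i$ are deterministic and $\sum_iV_i$ has unit diagonal. Put*

$$A_2=\sum_i\mathbb E\|\mathbb E_{i-1}(U_iU_i^\top)-V_i\|_\infty,\qquad A_3=\sum_i\mathbb E(\|U_i\|_\infty^3+\|G_i\|_\infty^3).$$

*Then for every $\kappa>0$,*

$$\sup_x\Big|\Pr\Big(\big\|\sum_iU_i\big\|_\infty\le x\Big)-\Pr\Big(\big\|\sum_iG_i\big\|_\infty\le x\Big)\Big|\le C\Big(\kappa\sqrt L+\frac{LA_2}{\kappa^2}+\frac{L^2A_3}{\kappa^3}\Big).$$

*Proof.* Put $\gamma=\log(2d)/\kappa$ and $Q(v)=\gamma^{-1}\log\sum_j(e^{\gamma v_j}+e^{-\gamma v_j})$. Then $\|v\|_\infty\le Q(v)\le\|v\|_\infty+\kappa$. Direct differentiation shows that the partial derivatives of $Q$ of order $k\in\{1,2,3\}$ have absolute sum at most $C\gamma^{k-1}$.

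Fix a smooth nonincreasing $\chi$ equal to one on $(-\infty,0]$ and zero on $[1,\infty)$, and let $f(v)=\chi((Q(v)-x-\kappa)/\kappa)$. Then

$$\mathbf 1\{\|v\|_\infty\le x\}\le f(v)\le\mathbf 1\{\|v\|_\infty\le x+2\kappa\},\tag{A.13}$$

and the partial derivatives of $f$ of order $k\le3$ have absolute sum at most $CL^{k-1}\kappa^{-k}$.

With $S_i=\sum_{l<i}U_l+\sum_{l>i}G_l$,

$$\mathbb Ef\Big(\sum_iU_i\Big)-\mathbb Ef\Big(\sum_iG_i\Big)=\sum_i\mathbb E\{f(S_i+U_i)-f(S_i+G_i)\}.$$

Expand each term to second order around $S_i$, and condition on the past and on $(G_l)_{l>i}$. The linear terms vanish. The quadratic terms total at most $CL\kappa^{-2}A_2$ in absolute value, and the remainders at most $CL^2\kappa^{-3}A_3$. Apply (A.13) at $x$ and at $x-2\kappa$. By Nazarov's inequality, moving the Gaussian threshold by $2\kappa$ costs at most $C\kappa\sqrt L$. □
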